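\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{myalgorithm}{Algorithm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\Os}{\mathcal{O}_*}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\renewcommand{\vec}{\bm}

\title{Rank decisions for the restricted singular value decomposition:
a constant-factor Eckart--Young theorem and a complexity dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

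\begin{document}
\maketitle

\begin{abstract}
The block structure of the restricted singular value decomposition of a
matrix triplet is fixed by six ranks, which existing algorithms determine
through decisions that depend on each other. We show how to make rank
decisions that are independent and come with a guarantee. For every real
triplet and all upper bounds on the six ranks, the spectral-norm distance
to the triplets that obey the bounds lies between $\Delta/2$ and
$11\Delta$. Here $\Delta$ is the largest of seven singular values of
explicit block matrices, two of which are maximized over a scalar
parameter. No assumptions on dimensions, condition numbers, or gaps are
needed. Six terms belong to the six ranks; the seventh couples two of the
ranks and cannot be omitted. With unit roundoff $u$, a total of
$\mathcal O(\log(1/u))$ ordinary singular value computations gives all
these distances up to a constant factor and an additive roundoff term. The
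proof rests on an exact formula for restricted singular values with two
independent perturbation blocks. We also classify the decision on the rank
of a whole chain of matrices, for every type of chain in De~Moor and Zha's
tree of generalized singular value decompositions. For eight types it takes
polynomial time within a factor $\sqrt2$. For all other types it is
NP-hard, even within a factor exponential in the dimension. Rounding errors
in the construction of a nearby structured triplet are not analyzed.
\end{abstract}

\section{Introduction}\label{sec:int}

The restricted singular value decomposition (RSVD) of Zha~\cite{Zha91} and
De~Moor and Golub~\cite{MG91} brings three matrices $A$, $B$, and $C$ to
quasi-diagonal form simultaneously. It describes how the rank of $A$ can
change under perturbations $BXC$, which makes it the natural tool for,
e.g., total least squares problems with partly exact data. The sizes of its
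blocks are determined by the ranks of
\begin{equation}\label{eq:six}
  A,\qquad B,\qquad C,\qquad \mat{A&B},\qquad \mat{A\\C},
  \qquad\text{and}\qquad \mat{A&B\\C&0}.
\end{equation}
An algorithm for the full decomposition of a general triplet must therefore
decide on six ranks from inexact data. This work is about making these
decisions with a guarantee.

For one matrix the guarantee is the Eckart--Young--Mirsky theorem, by which
$\sigma_{r+1}$ is the distance to the matrices of rank at most $r$. A
counterpart for triplets faces two difficulties. The zero block in
\eqref{eq:six} is not data and may not be perturbed. Moreover, the six
matrices overlap, so that a perturbation that lowers one rank may raise
another.

The available algorithms take their decisions in sequence, each on a matrix
produced by the earlier ones. Zha's algorithm~\cite{Zha92} takes up to
four, and that of Chu, De~Lathauwer, and De~Moor~\cite{CLM00} up to five;
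see the discussion in~\cite{Zwa20}. Such sequences can overlook a nearby
structure, as is well known for staircase algorithms~\cite{EM00}.
Drma\v{c}~\cite{Drm00} obtains strong accuracy results for the restricted
singular values, but assumes that one of the matrices is nonsingular.

Zwaan~\cite{Zwa20}, whose work is our starting point, needs only three
decisions to reach a generalized Schur form. The other decisions return
when the full decomposition is wanted. His examples show that thresholding
$B$, $C$, and $CA^{-1}B$ can give conflicting
answers~\cite[Sec.~7.2]{Zwa20}, and he leaves open which quantities should
be declared zero.

The literature on matrix nearness covers related problems. There are
explicit solutions when the perturbation is confined to one
block~\cite{GHS87,Dem87,Zha91}; see~\cite{NP26} for a recent survey.
Low-rank approximation with prescribed zeros has been studied with
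algebraic methods~\cite{KST20}, and it is NP-hard with general weights or
missing entries~\cite{Pee96,GG11}. With several independent blocks, the
distance to \emph{singularity} is the reciprocal of Doyle's structured
singular value~\cite{Doy82}. We are not aware of a result that treats the
ranks in \eqref{eq:six} together, or that settles arbitrary rank drops for
two or three blocks.

This work has three main contributions, all for real matrices and the
spectral norm. The first is an exact formula for restricted singular values
with two independent perturbation blocks, which we derive in
Section~\ref{sec:two}. The second and central one is
Theorem~\ref{thm:main} in Section~\ref{sec:dist}. It determines, within a
factor $22$, the distance from any triplet to the triplets that obey any
given bounds on the six ranks. Besides the singular values of the first
five matrices in \eqref{eq:six}, it only involves those of
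\begin{equation}\label{eq:HK}
  H(t)=\mat{tA&B\\C&0}
  \qquad\text{and}\qquad
  K(t)=\mat{A&B&0\\tA&0&A\\0&0&C}
  \qquad(0\le t\le1).
\end{equation}
These matrices contain no products, inverses, or results of earlier rank
decisions, so the theorem can be used in working precision. The matrix
$K(t)$ accounts for a seventh numerical rank, which has no independent
counterpart for exact data.

The third contribution concerns the infinite tree of generalized singular
value decompositions~\cite{MZ91,MV92} to which the RSVD belongs.
Theorem~\ref{thm:dich} in Section~\ref{sec:chains} lists eight types of
matrix chains for which the rank of the whole chain can be decided in
polynomial time within a factor $\sqrt2$. For every other type,
Section~\ref{sec:hard} shows that this decision is NP-hard even within an
exponential factor. In particular, it is NP-hard to estimate how far three
matrices are from having product zero. Unless $\mathrm P=\mathrm{NP}$, our
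theorem for the RSVD therefore has no efficiently computable analogue for a
product of three matrices.

All matrices are real and may be empty. We write $\|\cdot\|$ for the
Euclidean and spectral norms, $[A;\,C]$ for $[A^T\;C^T]^T$, $\vec e_j$ for
the $j$th unit vector, and $\one$ for the vector of ones. The $i$th largest
singular value of $M$ is $\sigma_i(M)$, which is zero if $i$ exceeds one of
the dimensions of $M$. Inequalities between vectors hold elementwise, and
$\inf\emptyset=\infty$.

\section{Background and theory}\label{sec:th}

Let $T=(A,B,C)$ with $A\in\R^{p\times q}$, $B\in\R^{p\times m}$, and
$C\in\R^{n\times q}$. We collect the ranks of the matrices in
\eqref{eq:six} in the \emph{rank vector}
\[
  \vec\rho(T)=(\rho_A,\rho_B,\rho_C,\rho_{AB},\rho_{AC},\rho_{ABC}).
\]
Every block size of the RSVD is an integer combination of these ranks and
the dimensions~\cite{Zha91,MG91}. For instance, there are
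$\rho_A+\rho_{ABC}-\rho_{AB}-\rho_{AC}$ finite nonzero restricted singular
values. A rank decision is thus a statement about the following distance.

\begin{definition}
Let $\|T\|=\max\{\|A\|,\|B\|,\|C\|\}$. For a vector of nonnegative integers
$\vec r=(r_A,r_B,r_C,r_{AB},r_{AC},r_{ABC})$, define
\[
  d(T,\vec r)=\min\{\|T'-T\| : \vec\rho(T')\le\vec r\}.
\]
\end{definition}

The minimum exists because the feasible set is closed and contains the zero
triplet. Multiplying $A$, $B$, and $C$ by three nonzero scalars does not
change the rank vector. Hence relative errors, or different error levels in
the three matrices, are covered by scaling the input.

The two obvious ways to estimate this distance fail in opposite directions.

\begin{example}
Let $0<\mu\ll1$ and take a tolerance $\epsilon$ with
$\mu^2\le\epsilon<\mu$. For $A=[\mu;\,0]$, $B=[1;\,\mu]$, and $C=0$, a
sequential method first finds that $A$ has rank one. The part of $B$
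outside the range of $A$ has norm $\mu>\epsilon$, so the method reports
$\rho_{AB}=2$. Yet replacing the zero in $A$ by $\mu^2$ gives
$\rho_{AB}=1$.

The alternative is to threshold the six matrices in \eqref{eq:six}
separately. For the scalar triplet $(1,\mu,\mu)$,
cf.~\cite[Sec.~7.2]{Zwa20}, the last of them has $\sigma_2\le\mu^2$. But
$\rho_{ABC}\le1$ requires $B$ or $C$ to vanish, which takes a perturbation
of size $\mu$.
\end{example}

We use Zha's characterization~\cite[Def.~2.1]{Zha91} as the definition of
the restricted singular values: for every integer $r\ge0$,
\[
  \sigma_{r+1}(M,L,R)=\inf\{\|X\| : \rank(M+LXR)\le r\}.
\]
This equals $\sigma_{r+1}(L^{-1}MR^{-1})$ if $L$ and $R$ are nonsingular.
We also use three standard facts without further mention. First,
$\sigma_{r+1}(M)\le\epsilon$ if and only if
$\|M\vec x\|\le\epsilon\|\vec x\|$ on a subspace of codimension at most
$r$. Second, $|\sigma_i(M+E)-\sigma_i(M)|\le\|E\|$. Third,
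$\sigma_i(XMY)\le\|X\|\,\|Y\|\,\sigma_i(M)$.

\section{Restricted singular values with two blocks}\label{sec:two}

A perturbation that respects the zero block in \eqref{eq:six} is not of the
form $LXR$ with a free $X$, but it is a sum of two such terms. To handle
two terms we need a lemma on quadratic forms. For $d=1$ it is Yuan's
lemma~\cite{Yua90}. It is also a real and one-sided relative of Li and
Sze's theorem on common isotropic subspaces of two Hermitian
forms~\cite[Thm.~3.1]{LS08}, and we follow their strategy of pairing the
blocks of a canonical form.

\begin{lemma}\label{lem:forms}
Let $F$ and $G$ be symmetric of order $N$, and suppose that $(1-s)F+sG$ has
at least $d$ nonnegative eigenvalues for every $s\in(0,1)$. Then there is a
subspace of dimension $d$ on which $\vec x^TF\vec x\ge0$ and
$\vec x^TG\vec x\ge0$.
\end{lemma}

\begin{proof}
By continuity the hypothesis holds on $[0,1]$. Call a symmetric pair
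generic if $F$ is nonsingular and $F^{-1}G$ has $N$ distinct eigenvalues.
Generic pairs are dense, because the other pairs lie in the zero set of a
nonzero polynomial. For $\eta>0$, choose a generic pair within $\eta/2$ of
$(F+\eta I,G+\eta I)$. All its convex combinations have at least $d$
positive eigenvalues. If the conclusion holds for these pairs, then it
holds for $(F,G)$, as we can take a limit point of orthonormal bases for
$\eta\to0$. Hence we may assume that $(F,G)$ is generic and that
$(1-s)F+sG$ has at least $d$ positive eigenvalues for all $s\in[0,1]$.

The eigenvectors $\vec z_j$ of $F^{-1}G$ satisfy
$\vec z_j^TF\vec z_k=\vec z_j^TG\vec z_k=0$ for $j\ne k$, and
$\vec z_j^TF\vec z_j\ne0$. Thus $\R^N$ is a direct sum of lines for the
real eigenvalues and planes for the conjugate pairs, and this sum is
orthogonal with respect to both forms.

Consider the plane for a nonreal eigenvalue $\lambda$, and scale its
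eigenvector so that $\vec z^TF\vec z=2$. At the vector $\re(c\vec z)$,
$c\in\mathbb C$, the two forms have the values $\re c^2$ and
$\re\lambda c^2$. Both are positive for a suitable $c$. Furthermore, each
convex combination $\re((1-s+s\lambda)c^2)$ has exactly one positive
eigenvalue. Call a summand \emph{good} if it is a plane, or a line on which
both forms are positive. Each good summand contributes exactly one positive
eigenvalue for every $s$, and we select from it one vector at which both
forms are positive. If there are at least $d$ good summands, then $d$ of
these vectors span the required subspace. Otherwise there are $d-e$ of them
with $e\ge1$.

On each remaining line the forms take values $(f,g)$ at a spanning vector.
Lines with $f,g\le0$ never contribute a positive eigenvalue. If $f>0\ge g$,
scale the vector so that $(1-s)f+sg=a-s$, where $0<a\le1$. If $g>0\ge f$,
scale it so that $(1-s)f+sg=s-b$, where $0\le b<1$. Order these numbers as
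$a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$. The hypothesis now reads
\[
  \#\{j : a_j>s\}+\#\{j : b_j<s\}\ge e\qquad(0\le s\le1).
\]
Taking $s=0$ and $s=1$ shows that both lists have at least $e$ elements.
Moreover, $a_i>b_{e+1-i}$ for $1\le i\le e$, since otherwise the count at
$s=a_i$ is at most $(i-1)+(e-i)<e$. At the sum of the vectors that belong
to $a_i$ and $b_{e+1-i}$, both forms have the value $a_i-b_{e+1-i}>0$.
These $e$ sums and the $d-e$ selected vectors are mutually orthogonal with
respect to both forms, so they span the required subspace.
\end{proof}

The lemma reduces two perturbation blocks to a one-parameter family of
RSVDs.

\begin{theorem}\label{thm:two}
For matrices of compatible sizes and an integer $r\ge0$, let
\[
  \delta=\inf\bigl\{\max\{\|X_1\|,\|X_2\|\} :
  \rank(M+L_1X_1R_1+L_2X_2R_2)\le r\bigr\}.
\]
The infimum is attained if it is finite, and
\begin{equation}\label{eq:two}
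  \delta=\sup_{t>0}\,
  \sigma_{r+1}\bigl(M,\,[L_1\;\;t^{-1}L_2],\,[R_1;\;tR_2]\bigr).
\end{equation}
If the matrices and $\epsilon^2$ are rational, then we can decide in
polynomial time whether $\delta\le\epsilon$.
\end{theorem}

\begin{proof}
The feasible sets, with one block or with two, are closed, so finite infima
are attained. Let $M$ have $r+d$ columns, where we may assume $d\ge1$. Fix
$\epsilon\ge0$, and define the space and the quadratic forms
\[
  \mathcal K=\{(\vec z,\vec v_1,\vec v_2) :
    M\vec z+L_1\vec v_1+L_2\vec v_2=0\},
  \qquad
  f_i=\epsilon^2\|R_i\vec z\|^2-\|\vec v_i\|^2 .
\]
We claim that $\delta\le\epsilon$ if and only if $f_1$ and $f_2$ are both
nonnegative on a $d$-dimensional subspace of $\mathcal K$. Given feasible
$X_i$ of norm at most $\epsilon$, take $\vec v_i=X_iR_i\vec z$ with
$\vec z$ in the null space of the perturbed matrix. Conversely, on such a
subspace the assignment $R_i\vec z\mapsto\vec v_i$ is a well-defined linear
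map of norm at most $\epsilon$. Extend it by zero on the orthogonal
complement of its domain to get $X_i$. Since $\vec z=0$ forces
$\vec v_1=0$ and $\vec v_2=0$, the components $\vec z$ fill a space of
dimension $d$, and the perturbed matrix vanishes on it. This proves the
claim.

Apply the same argument to one block, with the vector
$[\vec v_1;\,t\vec v_2]$. It shows that the restricted singular value in
\eqref{eq:two} is at most $\epsilon$ if and only if $f_1+t^2f_2$ is
nonnegative on a $d$-dimensional subspace of $\mathcal K$; that is, if and
only if this form has at least $d$ nonnegative eigenvalues. By
Lemma~\ref{lem:forms}, this holds for all $t>0$ exactly when
$\delta\le\epsilon$. This proves \eqref{eq:two}.

For the last assertion, represent $f_1$ and $f_2$ by rational matrices $F$
and $G$ in a rational basis of $\mathcal K$. Let $c(\tau)$ be the
lowest-order coefficient of the characteristic polynomial of $F+\tau G$
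that does not vanish identically. The roots of $c$ divide $(0,\infty)$ into
intervals on which the rank of $F+\tau G$ is constant, and hence also its
inertia. By continuity it suffices to count the nonnegative eigenvalues at
one rational point of each interval. Finding such points and computing the
inertias takes polynomial time~\cite[Chs.~8 and~10]{BPR06}.
\end{proof}

When a square matrix only has to become singular, \eqref{eq:two} is the
familiar scaling formula for the structured singular value with two full
blocks~\cite{Doy82}. Maxima of a singular value over a scaling parameter
also describe real perturbation values~\cite{BRQ98} and the distance to a
multiple eigenvalue~\cite{Mal99}. In the following two cases, ordinary
singular values suffice.

\begin{corollary}\label{cor:tri}
The smallest value of $\max\{\|E_F\|,\|E_G\|\}$ for which
\[
  \rank\mat{F+E_F&0\\S&G+E_G}\le r
  \qquad\text{equals}\qquad
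  \sup_{t>0}\,\sigma_{r+1}\mat{F&0\\tS&G}.
\]
The smallest value of $\max\{\|[E_A\;\,E_B]\|,\|E_C\|\}$ for which
\[
  \rank\mat{A+E_A&B+E_B\\C+E_C&0}\le r
  \qquad\text{equals}\qquad
  \max_{0\le\phi\le\pi/2}\sigma_{r+1}\mat{A\cos\phi&B\\C\sin\phi&0}.
\]
\end{corollary}

\begin{proof}
In both cases $[L_1\;\;t^{-1}L_2]=\diag(I,t^{-1}I)$. In the first case
$[R_1;\,tR_2]=\diag(I,tI)$. In the second case $R_1=I$ and $R_2=[I\;\,0]$,
so that $[R_1;\,tR_2]=Q\diag(\sqrt{1+t^2}\,I,I)$ with $Q^TQ=I$. The factor
$Q$ does not affect the restricted singular values, and we substitute
$t=\tan\phi$.
\end{proof}

\section{The distance to a rank structure}\label{sec:dist}

\subsection{The distance in exact arithmetic}

Corollary~\ref{cor:tri} takes care of $\rho_{ABC}$ on its own. To impose
all six bounds together, we need some properties of the matrices in
\eqref{eq:HK}.

\begin{lemma}\label{lem:HK}
The following holds for $0\le t\le1$.
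\begin{enumerate}
\item $\|H(t)\|\le2\|T\|$ and $\|K(t)\|\le2\|T\|$.
\item If $c>0$, then $\sigma_i(H(ct))\le\max\{c,c^{-1}\}\,\sigma_i(H(t))$,
  and likewise for $K$.
\item $\rank H(t)\le\rho_{ABC}$ and $\rank K(t)\le\rho_A+\rho_{ABC}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of the two matrices is a sum of two matrices with at most one nonzero
block in every block row and block column. This gives the first claim. The
second follows from
\[
  H(ct)=\diag(cI,I)\,H(t)\diag(I,c^{-1}I),\qquad
  K(ct)=\diag(I,cI,cI)\,K(t)\diag(I,I,c^{-1}I).
\]
These identities also show that the ranks are constant for $t>0$, and the
ranks cannot be larger in the limit $t=0$. Finally,
\begin{equation}\label{eq:Kone}
  \mat{I&-I&0\\0&I&0\\0&0&I}K(1)\mat{I&0&-I\\0&I&0\\0&0&I}
  =\mat{0&B&-A\\A&0&0\\0&0&C},
\end{equation}
which is $\diag(A,H(1))$ up to signed permutations of rows and columns.
\end{proof}

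We can now prove the main result.

\begin{theorem}\label{thm:main}
For a real triplet $T$ and any vector $\vec r$ of six nonnegative integers,
let $\Delta=\Delta(T,\vec r)$ be the largest of the seven numbers
\begin{equation}\label{eq:seven}
\begin{gathered}
  \sigma_{r_A+1}(A),\quad \sigma_{r_B+1}(B),\quad \sigma_{r_C+1}(C),\quad
  \sigma_{r_{AB}+1}([A\;\,B]),\quad \sigma_{r_{AC}+1}([A;\,C]),\\
  \max_{0\le t\le1}\sigma_{r_{ABC}+1}(H(t)),\qquad
  \max_{0\le t\le1}\sigma_{r_A+r_{ABC}+1}(K(t)).
\end{gathered}
\end{equation}
Then
\[
  \tfrac12\,\Delta\le d(T,\vec r)\le11\,\Delta .
\]
\end{theorem}

\begin{proof}
If $\vec\rho(T')\le\vec r$, then all seven numbers vanish for $T'$ by
Lemma~\ref{lem:HK}. The matrices in \eqref{eq:seven} are linear in the
triplet and have norm at most twice that of the triplet. Hence
$\Delta\le2\|T'-T\|$, which is the lower bound.

If $\Delta=0$, then $\vec\rho(T)\le\vec r$ and the upper bound holds.
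Otherwise write $r=r_A$ and $s=r_{ABC}$. We first enforce these two bounds
and then the other four.

\emph{Step 1: a factored approximation of $A$.} Let $U$, $\Sigma$, and $V$
contain the $r$ leading singular triplets of $A$, where $\Sigma$ is
$r\times r$. If $r>\min\{p,q\}$, pad the three matrices with zeros. In
either case $\|U\|,\|V\|\le1$ and
\[
  AV=U\Sigma,\qquad U^T\!A=\Sigma V^T,\qquad U^T\!AV=\Sigma .
\]
Let $S$ be the diagonal matrix with entries $\max\{\sigma_i(A),\Delta\}$
for $i=1,\dots,r$, and let $A_0=U\Sigma S^{-1}\Sigma V^T$. Then
\begin{equation}\label{eq:S}
  \|S-\Sigma\|\le\Delta,\qquad \|S^{-1}\|\le\Delta^{-1},\qquad
  \|S^{-1}\Sigma\|\le1,\qquad \|A-A_0\|\le\Delta .
\end{equation}
For the last bound, note that $\sigma_{r+1}(A)\le\Delta$. Thus $A_0$ arises
from $A$ by decreasing some singular values that are at most $\Delta$.

\emph{Step 2: a bound for all scalings.} We claim that
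\begin{equation}\label{eq:N}
  N(t)=\mat{U\Sigma&B&0\\tS&0&\Sigma V^T\\0&0&C}
  \qquad\text{satisfies}\qquad
  \sigma_{r+s+1}(N(t))\le2\Delta\quad\text{for all }t>0 .
\end{equation}
For $t\le1$, the matrix $\diag(I,U^T,I)\,K(t)\diag(V,I,I)$ equals $N(t)$
with $tS$ replaced by $t\Sigma$. The claim then follows from the seventh
term in \eqref{eq:seven} and the first bound in \eqref{eq:S}.

For $t\ge1$, the sixth term at $1/t$ and the last bound in \eqref{eq:S}
give a subspace of $\R^{q+m}$, of codimension at most $s$, on which
\[
  \bigl\|[\,t^{-1}A_0\vec x+B\vec y;\;C\vec x\,]\bigr\|
  \le2\Delta\,\|[\vec x;\,\vec y]\| .
\]
Map $[\vec x;\,\vec y]$ to
$\vec z=[\,t^{-1}S^{-1}\Sigma V^T\vec x;\;\vec y;\;-\vec x\,]$. Then
$\|\vec z\|\ge\|[\vec x;\,\vec y]\|$ and
\[
  N(t)\vec z=[\,t^{-1}A_0\vec x+B\vec y;\;0;\;-C\vec x\,].
\]
Hence $\|N(t)\vec z\|\le2\Delta\|\vec z\|$ on a subspace of $\R^{r+m+q}$ of
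codimension at most $r+s$. This proves \eqref{eq:N}.

\emph{Step 3: the ranks $\rho_A$ and $\rho_{ABC}$.} The matrix $N(t)$ is
block lower triangular with the diagonal blocks $F=[U\Sigma\;\,B]$ and
$G=[\Sigma V^T;\,C]$, and its off-diagonal block is proportional to $t$. By
Corollary~\ref{cor:tri} there are $[E_1\;\,E_B]$ and $[E_2;\,E_C]$ of norm
at most $2\Delta$ such that
\[
  \rank\mat{U\Sigma+E_1&B+E_B&0\\S&0&\Sigma V^T+E_2\\0&0&C+E_C}\le r+s .
\]
Define
\[
  A'=(U\Sigma+E_1)\,S^{-1}(\Sigma V^T+E_2),\qquad
  B'=B+E_B,\qquad C'=C+E_C .
\]
Then $\rank A'\le r$. The Schur complement of $S$ in the matrix above is
$\left[\begin{smallmatrix}B'&-A'\\0&C'\end{smallmatrix}\right]$, so that
$\rank\left[\begin{smallmatrix}A'&B'\\C'&0\end{smallmatrix}\right]\le s$.
Furthermore, \eqref{eq:S} gives
\[
  \|A'-A\|\le\|A_0-A\|+\|E_1\|+\|E_2\|+\Delta^{-1}\|E_1\|\,\|E_2\|
  \le9\Delta .
\]

\emph{Step 4: the other four ranks.} Choose orthogonal projectors $P$, $Q$,
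$Q_B$, and $P_C$ onto dominant singular subspaces of the \emph{original}
matrices. We can take their ranks at most $r_{AB}$, $r_{AC}$, $r_B$, and
$r_C$, respectively, and such that each of
\[
  (I-P)[A\;\,B],\qquad [A;\,C](I-Q),\qquad B(I-Q_B),\qquad (I-P_C)C
\]
has norm at most $\Delta$. Define $T''=(A'',B'',C'')$ by
\[
  \mat{A''&B''\\C''&0}=\mat{P&0\\0&P_C}\mat{A'&B'\\C'&0}\mat{Q&0\\0&Q_B}.
\]
This keeps the two rank bounds from Step~3. The other four hold because
$[A''\;\,B'']$ has the left factor $P$, $[A'';\,C'']$ the right factor $Q$,
$B''$ the right factor $Q_B$, and $C''$ the left factor $P_C$. Finally,
\[
  \|A''-A\|\le\|P(A'-A)Q\|+\|PA(I-Q)\|+\|(I-P)A\|\le11\Delta,
\]
and in the same way $\|B''-B\|\le4\Delta$ and $\|C''-C\|\le4\Delta$.
\end{proof}

The theorem tells us what the numerical ranks of a triplet should be. For a
tolerance $\epsilon>0$, let $\nu_A$, $\nu_B$, $\nu_C$, $\nu_{AB}$, and
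$\nu_{AC}$ count the singular values larger than $\epsilon$ of the first
five matrices in \eqref{eq:six}. Let $\nu_{ABC}$ and $\nu_*$ be the largest
such counts for $H(t)$ and $K(t)$ over $0\le t\le1$. Then
$\Delta(T,\vec r)\le\epsilon$ holds exactly for the integer vectors in
\[
  \mathcal P(\epsilon)=\{\vec r :
  \vec r\ge(\nu_A,\nu_B,\nu_C,\nu_{AB},\nu_{AC},\nu_{ABC})
  \text{ and } r_A+r_{ABC}\ge\nu_*\}.
\]

\begin{corollary}\label{cor:ranks}
Every triplet within $\epsilon/2$ of $T$ has its rank vector in
$\mathcal P(\epsilon)$. Conversely, for every
$\vec r\in\mathcal P(\epsilon)$ there is a triplet $T'$ within $11\epsilon$
of $T$ with $\vec\rho(T')\le\vec r$.

Suppose in addition that the seven counts are the same for $\epsilon$ and
$22\epsilon$. Then the minimal rank vectors of the triplets within
$11\epsilon$ of $T$ are exactly the minimal elements of
$\mathcal P(\epsilon)$. There are $1+\max\{0,\nu_*-\nu_A-\nu_{ABC}\}$ of
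them, and they differ only in $r_A$ and $r_{ABC}$.
\end{corollary}

\begin{proof}
The first two statements restate Theorem~\ref{thm:main}. Under the
additional assumption, all rank vectors that occur within $11\epsilon$ lie
in $\mathcal P(22\epsilon)=\mathcal P(\epsilon)$, and every element of
$\mathcal P(\epsilon)$ dominates one of them. The two sets therefore have
the same minimal elements, which we can read off from the definition of
$\mathcal P(\epsilon)$.
\end{proof}

\subsection{The seventh rank}

For exact data and $t>0$, the rank of $K(t)$ is the sum of two other ranks.
One may therefore expect the last term in \eqref{eq:seven} to be redundant,
but it is not.

\begin{example}\label{ex:seven}
Let $0<\mu\le1$ and
\[
  A_1=\mat{\mu&1\\\mu^2&\mu},\qquad B_1=\mat{1\\0},\qquad C_1=\mat{0&1}.
\]
This triplet has $(\rho_A,\rho_{ABC})=(1,3)$, and deleting the entry
$\mu^2$ changes these ranks to $(2,2)$. Let $K_1(t)$ be its matrix $K(t)$.
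Both $[A_1\;\,B_1]$ and $[A_1;\,C_1]$ contain a $2\times2$ submatrix with
determinant $\pm\mu$ and norm at most $2$. Since also $\|A_1\|\le2$, we get
$\sigma_4(K_1(t))\ge\mu/2-2t$. By Theorem~\ref{thm:main}, the bounds
$(1,2)$ cannot be met together within a distance smaller than $\mu/4$,
although each can be met within $\mu^2$.

The effect persists for rank vectors that are attained by some triplet. Let
$T$ be the direct sum of the triplet above and the scalar triplet
$(1,1,1)$. Let $\vec r=(2,2,2,3,3,4)$, which is the rank vector of
$(\diag(1,1,0),[\vec e_1\;\vec e_3],[\vec e_2\;\vec e_3]^T)$. The first
five terms in \eqref{eq:seven} vanish, and the sixth is at most $\mu^2$.
The matrix $K_2(t)$ of the scalar triplet has determinant $-t$ and norm at
most $2$, so $\sigma_3(K_2(t))\ge t/4$. Since $K(t)$ is a permutation of
$\diag(K_1(t),K_2(t))$, we find that $\sigma_7(K(\mu/5))\ge\mu/20$. Thus
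$d(T,\vec r)\ge\mu/40$.
\end{example}

This loss of half the digits is the worst that can happen. The assumption
in the next proposition holds for the rank vector of every triplet.

\begin{proposition}
Let $\Delta_6$ be the largest of the first six terms in \eqref{eq:seven}.
If $r_A+r_{ABC}\ge r_{AB}+r_{AC}$, then
$\Delta\le\Delta_6+\sqrt{3\Delta_6\|A\|}$.
\end{proposition}

\begin{proof}
Let $i=r_A+r_{ABC}+1$. From $K(0)=\diag([A\;\,B],[A;\,C])$ and the
assumption we get $\sigma_i(K(t))\le\Delta_6+t\|A\|$. The inverses of the
two transformations in \eqref{eq:Kone} have norm less than $\sqrt3$, so
$\sigma_i(K(1))\le3\Delta_6$. Lemma~\ref{lem:HK} then gives
$\sigma_i(K(t))\le3\Delta_6/t$. Use the first bound if
$t^2\|A\|\le3\Delta_6$, and the second otherwise.
\end{proof}

\subsection{The distance in floating-point arithmetic}

By Lemma~\ref{lem:HK}, a coarse geometric grid is enough for the two maxima
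in \eqref{eq:seven}. Let $u$ be the unit roundoff of a binary
floating-point arithmetic.

\begin{myalgorithm}[Distances to all rank structures]\label{alg:ranks}
\strut\\
\textbf{Input:} A triplet $T=(A,B,C)$.\\
\textbf{Output:} Seven lists that give an estimate $\overline\Delta$ of
$\Delta(T,\vec r)$ for every $\vec r$.
\begin{enumerate}
\item Compute the singular values of $A$, $B$, $C$, $[A\;\,B]$, and
  $[A;\,C]$.
\item For $l=0,1,\dots,\lceil\log_4(1/u)\rceil$, compute the singular
  values of $H(4^{-l})$ and $K(4^{-l})$.
\item For each $i$, store the maxima over $l$ of the computed
  $\sigma_i(H(4^{-l}))$ and $\sigma_i(K(4^{-l}))$.
\item Given $\vec r$, let $\overline\Delta$ be the largest of the seven
  list entries with the indices from \eqref{eq:seven}.
\end{enumerate}
\end{myalgorithm}

\begin{proposition}\label{prop:float}
Suppose that no overflow or underflow occurs, and that the singular values
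of each matrix $M$ in Algorithm~\ref{alg:ranks} are computed with absolute
errors of at most $cu\|M\|$. Then for every $\vec r$,
\[
  \tfrac12\overline\Delta-cu\|T\|
  \le d(T,\vec r)\le
  22\,\overline\Delta+11(4c+1)u\|T\| .
\]
\end{proposition}

\begin{proof}
The matrices are formed exactly, because they only require scaling by
powers of two. Let $\Delta'$ be the result of the algorithm in exact
arithmetic; then $\Delta'\le\Delta$ and
$|\overline\Delta-\Delta'|\le2cu\|T\|$. Every $t\in[0,1]$ is within a
factor $2$ of a grid point, or within a distance $u$ of the last grid
point. Lemma~\ref{lem:HK} therefore gives $\Delta\le2\Delta'+u\|T\|$. Now
apply Theorem~\ref{thm:main}.
\end{proof}

Every backward stable SVD satisfies the assumption, with $c$ a modest
function of the dimensions~\cite[Sec.~4.9]{LAUG}. In IEEE double precision
the algorithm consists of $61$ singular value computations, none of which
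depends on another or needs singular vectors.

\section{Longer chains of matrices}\label{sec:chains}

A \emph{chain} consists of spaces $V_j=\R^{n_j}$, $j=0,\dots,k$, and
matrices $A_1,\dots,A_k$, where $A_j$ maps either $V_{j-1}$ to $V_j$ or
$V_j$ to $V_{j-1}$. Label an interior space P if one adjacent matrix maps
into it and the other out of it, and label it Q otherwise. The resulting
word of $k-1$ letters is the \emph{type} of the chain. It determines the
directions up to transposition of all matrices. De~Moor and
Zha~\cite{MZ91} associate a generalized SVD with every type. The empty word
gives the ordinary SVD, P the product SVD, Q the quotient SVD, and QQ the
RSVD.

If we multiply the matrices that meet at each P, then the remaining spaces
are alternately domains and codomains. The products form a block bidiagonal
matrix from the direct sum of the domains to that of the codomains, and we
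call its rank the \emph{rank of the chain}. This is $\rank A_3A_2A_1$ for
the type PP and $\rho_{ABC}$ for the type QQ. The ranks of the subchains
determine the block structure of the decomposition~\cite{Moo94}.

\begin{definition}
Let $d_r$ be the smallest value of $\max_j\|E_j\|$ for which the chain with
the matrices $A_j+E_j$ has rank at most $r$. A \emph{rank decision within a
factor $\gamma$} takes a rational chain, an integer $r\ge0$, and a rational
$\epsilon>0$. It must answer yes if $d_r\le\epsilon$, and no if
$d_r>\gamma\epsilon$.
\end{definition}

\begin{theorem}\label{thm:dich}
Fix a type, and let $N=\max_jn_j$.
\begin{enumerate}
\item If the type is the empty word, \textup{P}, \textup{Q}, \textup{PQ},
  \textup{QP}, \textup{QQ}, \textup{QPQ}, or \textup{QQQ}, then a rank
  decision within a factor $\sqrt2$ can be made in polynomial time.
\item For every other type and every fixed integer $c\ge1$, a rank decision
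  within a factor $2^{N^c}$ is NP-hard. For the type \textup{PP} this holds
  already with $r=0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the first assertion]
Appending the letter Q and a space of dimension zero to either end of a
chain does not change $d_r$. It thus suffices to consider QQQ and QPQ. Up
to transposition, the ranks of these chains are
\[
  \rank\mat{A_1&A_2&0\\0&A_3&A_4}
  \qquad\text{and}\qquad
  \rank\mat{A_1&0\\A_3A_2&A_4}
  =\rank\mat{A_1&0&0\\A_2&-I&0\\0&A_3&A_4}-n_2 .
\]
Both are covered by Theorem~\ref{thm:two} with $X_2=[E_3\;\,E_4]$, and with
$X_1=[E_1\;\,E_2]$ and $X_1=[E_1;\,E_2]$, respectively. The two-block
distance satisfies $d_r\le\delta\le\sqrt2\,d_r$, so we answer yes exactly
when $\delta\le\sqrt2\,\epsilon$.
\end{proof}

The second assertion is the subject of the next section.

\section{The hard chains}\label{sec:hard}

We reduce from the NP-complete problem \textsc{Exact Cover}~\cite{Kar72}.
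Given a matrix $W$ of zeros and ones, it asks whether $W\vec\chi=\one$ for
a vector $\vec\chi$ of zeros and ones. By repeating rows or adding zero
columns we may assume that $W$ is square, and in this section $n\ge2$
denotes its order. With $\vec b=2\cdot\one-W\one$, the question is whether
\begin{equation}\label{eq:cover}
  W\vec\xi=\vec b\qquad\text{for some }\vec\xi\in\{-1,1\}^n .
\end{equation}
We call $W$ \emph{solvable} in that case.

The constructions also take an integer $\kappa\ge1$, which sets the gap. We
write $\Os(x)$ for a quantity of norm at most $(n\kappa)^ax$, where the
exponent $a$ is independent of $W$, $n$, and $\kappa$. The parameters
$\lambda$, $\eta^{-1}$, $\omega$, $\Lambda$, and $\theta$ below are fixed
in this order, each as a sufficiently large constant power of $n\kappa$.
The exponent in $\Os$ may depend on the exponents of parameters that are
already fixed, but not on the one being chosen or on later ones. All
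constructions take time polynomial in $n$ and $\log\kappa$.

\subsection{Three blocks}

The first step is to encode \eqref{eq:cover} in a subspace on which three
quadratic forms are nonnegative. Let $D=\diag(1,2,\dots,n)$. For
$\vec v=[\vec x_1;\vec x_2;\vec x_3;\vec y_1;\vec y_2;\vec y_3]\in\R^{6n}$,
define the matrices $F_i$ and $G_i$ by
\begin{align*}
  F_1\vec v&=[\,\lambda^2\vec x_1;\;\lambda\vec x_2;\;\vec x_3\,],\\
  G_1\vec v&=[\,\lambda^2\vec y_1;\;\lambda\vec y_2;\;\vec y_3\,],\\[2pt]
  F_2\vec v&=[\,\vec x_3;\;\lambda(\vec x_1-\vec x_3);\;
     \lambda^2(\vec x_1+\vec x_2+D\vec y_3)\,],\\
  G_2\vec v&=[\,\vec y_3;\;\lambda(\vec y_1-\vec y_3);\;
     \lambda^2(\vec y_1+\vec y_2+D\vec x_3)\,],\\[2pt]
  F_3\vec v&=[\,\vec x_1;\;n\lambda(\vec x_1-\one\vec e_1^T\vec x_1);\;
     \lambda^2\vec x_2;\;\lambda^3\vec x_3\,],\\
  G_3\vec v&=[\,\vec y_1;\;\lambda(W\vec y_1-\vec b\,\vec e_1^T\vec x_1);\;
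     \lambda^2\vec y_2;\;\lambda^3\vec y_3\,].
\end{align*}
The matrices $[F_1;\,G_1]$ and $[F_2;\,G_2]$ are square and nonsingular.
Moreover, each $[F_i;\,G_i]$ has a left inverse of norm $\Os(1)$. This is
immediate for $i=1$ and $i=3$. For $i=2$, recover first
$(\vec x_3,\vec y_3)$, then $(\vec x_1,\vec y_1)$, and then
$(\vec x_2,\vec y_2)$.

For large $\lambda$, each inequality in the next lemma prescribes the
position of a subspace relative to a flag. That such conditions can encode
polynomial equations is familiar from quiver Grassmannians~\cite{Rei13}. We
need a version with only three flags that tolerates errors.

\begin{lemma}\label{lem:cones}
Let $\lambda$ be sufficiently large. If $W$ is solvable, then there is a
subspace of dimension $3n$ on which $\|G_i\vec v\|\le\|F_i\vec v\|$ for
$i=1,2,3$. Conversely, if there is a subspace of dimension $3n$ on which
\begin{equation}\label{eq:cones}
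  \|G_i\vec v\|\le\kappa\,\|F_i\vec v\|\qquad(i=1,2,3),
\end{equation}
then $W$ is solvable.
\end{lemma}

\begin{proof}
Let $\vec\xi$ solve \eqref{eq:cover}, let $\Xi=\diag(\vec\xi)$, and
consider the subspace given by $\vec y_j=\Xi\vec x_j$ for $j=1,2,3$. Since
$\Xi D\Xi=D$, we have $G_i\vec v=\diag(\Xi,\Xi,\Xi)F_i\vec v$ for $i=1,2$.
The inequality for $i=3$ follows from $\|W\|\le n$ and
\[
  W\vec y_1-\vec b\,\vec e_1^T\vec x_1
  =W\Xi(\vec x_1-\one\vec e_1^T\vec x_1).
\]

For the converse, let $\mathcal N$ be a subspace of dimension $3n$ that
satisfies \eqref{eq:cones}, and write $\approx$ for equality up to
$\Os(\lambda^{-1})$. Let $\vec x=[\vec x_1;\vec x_2;\vec x_3]$, and define
$\vec y$ likewise. By the inequality for $i=1$, $\vec x=0$ implies
$\vec y=0$ on $\mathcal N$. Hence $\mathcal N$ is the graph
$\vec y=X\vec x$ of a $3\times3$ block matrix $X=[X_{jk}]$.

Take $\vec x$ with only its $k$th block nonzero. The inequality for $i=1$
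gives $\|X_{jk}\|\le\kappa\lambda^{j-k}$, and the one for $i=3$ gives
$X_{jk}\approx0$ for $j>k$. For $\vec x=[\one;0;0]$ we have
$\|F_3\vec v\|=\sqrt n$, which bounds the second block of $G_3\vec v$.
Altogether,
\begin{equation}\label{eq:blocks}
  \|X_{kk}\|\le\kappa,\qquad X_{jk}\approx0\quad(j\ne k),\qquad
  WX_{11}\one\approx\vec b .
\end{equation}

Since $[F_2;\,G_2]$ is nonsingular, the inequality for $i=2$ shows that
$F_2$ maps $\mathcal N$ bijectively onto $\R^{3n}$. It also shows that
$G_2\vec v=YF_2\vec v$ on $\mathcal N$ for some $Y$ with $\|Y\|\le\kappa$.
For $\|\vec x\|=1$, the last block row of this identity divided by
$\lambda^2$ is
\[
  \vec y_1+\vec y_2+D\vec x_3\approx Y_{33}(\vec x_1+\vec x_2+D\vec y_3).
\]
Inserting $\vec x=[\vec w;0;0]$ and $\vec x=[0;0;\vec w]$ for unit vectors
$\vec w$, and using \eqref{eq:blocks}, we obtain
\[
  X_{11}\approx Y_{33}\qquad\text{and}\qquad D\approx Y_{33}DX_{33}.
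\]
Next take the $\vec v\in\mathcal N$ with $F_2\vec v=[\vec w;0;0]$. It has
$\vec x_1=\vec x_3=\vec w$ and $\vec x_2=-\vec w-D\vec y_3$. From
$\|G_2\vec v\|\le\kappa$ we get $\|\vec y_3\|\le\kappa$ and
$\vec y_1\approx\vec y_3$. In particular $\vec x=\Os(1)$, so that
$X_{11}\vec w\approx\vec y_1\approx\vec y_3\approx X_{33}\vec w$. Thus
$X_{11}\approx X_{33}$, and therefore $X_{11}DX_{11}\approx D$.

The matrix $Z=DX_{11}=\Os(1)$ now satisfies $Z^2\approx D^2$, and hence
$ZD^2\approx Z^3\approx D^2Z$. The diagonal entries of $D^2$ are distinct
integers, so the off-diagonal entries of $Z$ are $\approx0$. Then
$z_{jj}^2\approx j^2$, which implies $z_{jj}\approx\xi_jj$ for some
$\xi_j\in\{-1,1\}$. We conclude that $X_{11}\approx\diag(\vec\xi)$, and by
\eqref{eq:blocks} that $W\vec\xi\approx\vec b$. Both sides are integer
vectors, so they are equal when $\lambda$ is large enough.
\end{proof}

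From now on, fix $\lambda$ so that Lemma~\ref{lem:cones} holds with
$3\kappa$ in place of $\kappa$. Partition the identity of order $10n$ as
$[J_1\;\,J_2\;\,J_3]$, with $3n$, $3n$, and $4n$ columns, and define
\[
  M=[G_1;\,G_2;\,G_3],\qquad
  L_i=J_iJ_i^T+\eta(I-J_iJ_i^T),\qquad
  R_i=[F_i;\,\eta G_i].
\]
The purpose of $\eta$ is to make the $L_i$, $R_1$, and $R_2$ nonsingular.
We abbreviate
\[
  M(X)=M+L_1X_1R_1+L_2X_2R_2+L_3X_3R_3 .
\]

\begin{lemma}\label{lem:three}
Let $\eta$ be sufficiently small. If $W$ is solvable, then
$\rank M(X)\le3n$ for some $X_i$ of norm at most $1$. If $W$ is not
solvable, then $\sigma_{3n+1}(M(X))\ge\eta$ for all $X_i$ of norm at most
$\kappa$.
\end{lemma}

\begin{proof}
Let $X_i'=J_i^TX_i[I;\,0]$, where the identity matches the rows of $F_i$.
If $\|X_i\|\le\kappa$, then
\[
  M(X)=[\,G_1+X_1'F_1;\;G_2+X_2'F_2;\;G_3+X_3'F_3\,]+\Os(\eta),
\]
and the error term vanishes if $X_i=J_i[X_i'\;\,0]$ for all $i$. For
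solvable $W$, there are $X_i'$ of norm at most $1$ with
$X_i'F_i\vec v=-G_i\vec v$ on the subspace from Lemma~\ref{lem:cones}. This
proves the first claim.

If $\sigma_{3n+1}(M(X))<\eta$, then
$\|G_i\vec v+X_i'F_i\vec v\|\le\Os(\eta)\|\vec v\|$ for $i=1,2,3$ on a
subspace of dimension $3n$. Because of the left inverses of $[F_i;\,G_i]$,
the right-hand side is at most $\frac12(\|F_i\vec v\|+\|G_i\vec v\|)$ for
small $\eta$. Hence
$\|G_i\vec v\|\le(2\kappa+1)\|F_i\vec v\|\le3\kappa\|F_i\vec v\|$, and $W$
is solvable by Lemma~\ref{lem:cones}.
\end{proof}

Thus the decision problem of Theorem~\ref{thm:two} becomes NP-hard as soon
as we add a third block.

\subsection{Products of three matrices}

Call a type \emph{hard} if, from $W$ and $\kappa$, we can construct in
polynomial time an integer $r$ and a rational chain of that type with the
following properties. Its dimensions are at most $21n$ and its matrices are
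$\Os(1)$; it has $d_r\le2$ if $W$ is solvable; and it has $d_r>\kappa$
otherwise.

\begin{proposition}\label{prop:PP}
The type \textup{PP} is hard, with $r=0$.
\end{proposition}

\begin{proof}
Define matrices of sizes $10n\times21n$, $21n\times19n$, and $19n\times6n$
by
\[
  A_3=\omega\mat{L_3^{-1}L_2&0&0},\quad
  A_2=\mat{L_2^{-1}MR_2^{-1}&\omega L_2^{-1}L_1&0\\
           \omega R_3R_2^{-1}&0&0\\0&0&\Lambda I_{3n}},\quad
  A_1=\omega\mat{R_2R_1^{-1}\\0\\0}.
\]
Let $A_j'=A_j+E_j$. Partition $E_3=[\,\times\;\,X_3\;\,Y\,]$ and
$E_1=[\,\times;\,X_1;\,Z\,]$ conformally, and let $X_2$ be the $(1,1)$
block of $E_2$. We expand $A_3'A_2'A_1'$ for $\|E_j\|=\Os(1)$. The terms of
order zero and one in the perturbations are
\begin{align*}
  A_3A_2A_1&=\omega^2L_3^{-1}MR_1^{-1},&
  A_3A_2E_1&=\omega^2L_3^{-1}L_1X_1+\Os(\omega),\\
  A_3E_2A_1&=\omega^2L_3^{-1}L_2X_2R_2R_1^{-1},&
  E_3A_2A_1&=\omega^2X_3R_3R_1^{-1}+\Os(\omega).
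\end{align*}
The parameter $\Lambda$ only occurs in
$E_3A_2E_1=\Lambda YZ+\Os(\omega)$, and the three remaining terms are
$\Os(\omega)$. Hence
\begin{equation}\label{eq:expand}
  \omega^{-2}L_3\,A_3'A_2'A_1'\,R_1
  =M(X)+\omega^{-2}\Lambda\,L_3YZR_1+\Os(\omega^{-1}).
\end{equation}
The last term does not depend on $\Lambda$. It vanishes if the $E_j$ are
zero outside the blocks $X_1$, $X_2$, $X_3$, $Y$, and $Z$. Indeed, the two
$\Os(\omega)$ terms in the display come from the blocks marked $\times$,
and in that case also $E_3E_2=0$, $E_2E_1=0$, and $E_3A_2E_1=\Lambda YZ$.

Suppose that $W$ is not solvable and $\|E_j\|\le\kappa$. The middle term on
the right of \eqref{eq:expand} has rank at most $3n$. By
Lemma~\ref{lem:three}, the right-hand side therefore has norm at least
$\eta-\Os(\omega^{-1})$, which is positive for large $\omega$. Thus
$d_0>\kappa$.

Suppose that $W$ is solvable, and take the $X_i$ from
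Lemma~\ref{lem:three}. The matrix
$-\omega^2\Lambda^{-1}L_3^{-1}M(X)R_1^{-1}$ has rank at most $3n$, and it
has norm at most $1$ for large $\Lambda$. Its SVD factors it as $YZ$ with
$\|Y\|,\|Z\|\le1$. With all other blocks of the $E_j$ equal to zero, we get
$A_3'A_2'A_1'=0$ and $\|E_j\|\le\sqrt2$.
\end{proof}

\subsection{The remaining types}

One more type needs its own construction. All others follow by inserting
identities and empty matrices.

\begin{proposition}\label{prop:PQP}
The type \textup{PQP} is hard.
\end{proposition}

\begin{proof}
Take the chain from Proposition~\ref{prop:PP} for the gap $\kappa+1$. Its
last matrix is $A_3=[L\;\,0]$, with $h=11n$ zero columns and with $L$ and
$L^{-1}$ both $\Os(1)$. Replace $A_3$ by the two matrices
\[
  B_3=\diag(\theta^2L^{-1},\theta I_h)\qquad\text{and}\qquad
  B_4=[\,0;\;\theta I_h\,],
\]
both pointing toward $V_2$. The new chain has type PQP, and its rank is
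that of $[A_2A_1\;\;B_3B_4]$. We take $r=h$. Whenever the range of a
perturbed product $B_3'B_4'$ is the null space of $[L\;\,X]$, we have
\begin{equation}\label{eq:PQP}
  \rank\,[A_2'A_1'\;\;B_3'B_4']=h+\rank\bigl([L\;\,X]A_2'A_1'\bigr).
\end{equation}

If $W$ is solvable, then the perturbed matrix $A_3'$ in the previous proof
has the form $[L\;\,X]$ with $\|X\|\le2$. Choose $B_3'=B_3$ and
$B_4'=[-X;\,\theta I]$. Then $B_3'B_4'=\theta^2[-L^{-1}X;\,I]$, and
\eqref{eq:PQP} gives $d_h\le2$.

Now let $W$ not be solvable, and let all perturbations have norm at most
$\kappa$. If $E$ is the top block of $B_4'$, then
\[
  \theta^{-2}B_3'B_4'=[\,L^{-1}E;\;I\,]+\Os(\theta^{-1}).
\]
For large $\theta$, the range of this matrix is the null space of
$[L\;\,X]$ for some $X=-E+\Os(\theta^{-1})$ with $\|X\|\le\kappa+1$. The
product on the right of \eqref{eq:PQP} is then nonzero, so $d_h>\kappa$.
\end{proof}

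\begin{lemma}\label{lem:ops}
A hard type stays hard if we replace a letter \textup{P} by \textup{QQ}, or
if we append a letter at either end.
\end{lemma}

\begin{proof}
Start from a hard chain for the gap $\kappa+1$. Suppose that $V_j$ is
labeled P, and by symmetry that $A_j$ maps into it. Replace $V_j$ by two
copies that are connected as in
\[
  \cdots\xrightarrow{\;A_j\;}V_j\xleftarrow{\;\theta I\;}V_j
  \xrightarrow{\;A_{j+1}\;}\cdots,
\]
and increase $r$ by $n_j$. Perturb the new chain by at most $\kappa$, and
take the Schur complement of the block $\theta I+E$ in its bidiagonal
matrix. The result is the matrix of the old perturbed chain with $A_j'$
replaced by
\[
  (I+\theta^{-1}E)^{-1}A_j'=A_j'+\Os(\theta^{-1}),
\]
apart from a factor $-\theta^{-1}$ in one block. This factor does not
affect the rank of a block bidiagonal matrix. For large $\theta$, a
feasible perturbation of size $\kappa$ for the new chain thus gives one of
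size at most $\kappa+1$ for the old chain. Conversely, every feasible
perturbation of the old chain is feasible for the new one, with $E=0$.

To append Q, add a space of dimension zero. To append P, add the matrix
$\theta I$ with $\theta>\kappa$. After a perturbation of size at most
$\kappa$, it multiplies a whole block row or block column of the bidiagonal
matrix by a nonsingular matrix. The rank is unchanged in both cases.
\end{proof}

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:dich}]
By Propositions~\ref{prop:PP} and~\ref{prop:PQP} and Lemma~\ref{lem:ops},
every word that contains PP, PQP, PQQ, QQP, or QQQQ as consecutive letters
is hard. Consider a word that contains none of these. If it has no P, then
it has at most three letters. If it has a P, then on each side of that P
there is either nothing or a single Q. The word is therefore one of the
eight in the first assertion.

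For a hard type, take $\epsilon=2$ and $\kappa=2\cdot2^{(21n)^c}$. This
$\kappa$ has polynomially many bits, and a rank decision within a factor
$2^{N^c}$ tells us whether $W$ is solvable.
\end{proof}

\begin{remark}
The hardness does not depend on extremely small tolerances. If $\kappa$ is
polynomial in $n$, then so are the norms of all matrices above. Hence, for
these types, decisions within any fixed polynomial factor are NP-hard even
when $\epsilon/\max_j\|A_j\|$ is bounded below by a suitable inverse
polynomial in $N$.
\end{remark}

\section{Conclusions}\label{sec:con}

We showed that seven lists of singular values determine the distance from a
real triplet to every set of bounds on the six ranks of the RSVD, up to an
absolute constant. The lists can be computed independently of each other
and in working precision, up to a further factor $2$ and an additive
roundoff term. This settles, within these factors, which rank structures
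are compatible with data of a given accuracy. There need not be a single
most degenerate structure, because $\rho_A$ and $\rho_{ABC}$ can be traded
against each other. The seventh list measures this trade-off.

We also located the limit of such results among the generalized SVDs. The
rank of a chain can be decided efficiently for the eight types whose
perturbations fit in two blocks, and the decision is NP-hard for all other
types.

Several questions remain. Our floating-point analysis covers the rank
decisions, but not the construction of the nearby triplet in
Theorem~\ref{thm:main}, which uses the eigenvectors of an indefinite
symmetric pencil. A complete postprocessing phase for the algorithm
of~\cite{Zwa20} would also need a stable version of this construction. We
have not tried to optimize the constant $11$. Finally, for the types PQ,
QP, QPQ, and QQQ we only treated the rank of the whole chain, and we do not
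know whether the ranks of all subchains can be handled together as they can
for the RSVD.

\begin{thebibliography}{99}\small

\bibitem{LAUG} E.~Anderson et al., \emph{LAPACK Users' Guide}, 3rd ed.,
SIAM, Philadelphia, 1999.

\bibitem{BPR06} S.~Basu, R.~Pollack, and M.-F.~Roy, \emph{Algorithms in
Real Algebraic Geometry}, 2nd ed., Springer, Berlin, 2006.

\bibitem{BRQ98} B.~Bernhardsson, A.~Rantzer, and L.~Qiu, \emph{Real
perturbation values and real quadratic forms in a complex vector space},
Linear Algebra Appl., 270 (1998), pp.~131--154.

\bibitem{CLM00} D.~Chu, L.~De~Lathauwer, and B.~De~Moor, \emph{On the
computation of the restricted singular value decomposition via the
cosine-sine decomposition}, SIAM J. Matrix Anal. Appl., 22 (2000),
pp.~580--601.

\bibitem{Moo94} B.~De~Moor, \emph{On the structure of generalized singular
value and QR decompositions}, SIAM J. Matrix Anal. Appl., 15 (1994),
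pp.~347--358.

\bibitem{MG91} B.~De~Moor and G.~H.~Golub, \emph{The restricted singular
value decomposition: properties and applications}, SIAM J. Matrix Anal.
Appl., 12 (1991), pp.~401--425.

\bibitem{MV92} B.~De~Moor and P.~Van~Dooren, \emph{Generalizations of the
singular value and QR decompositions}, SIAM J. Matrix Anal. Appl., 13
(1992), pp.~993--1014.

\bibitem{MZ91} B.~De~Moor and H.~Zha, \emph{A tree of generalizations of
the ordinary singular value decomposition}, Linear Algebra Appl., 147
(1991), pp.~469--500.

\bibitem{Dem87} J.~W.~Demmel, \emph{The smallest perturbation of a
submatrix which lowers the rank and constrained total least squares
problems}, SIAM J. Numer. Anal., 24 (1987), pp.~199--206.

\bibitem{Doy82} J.~Doyle, \emph{Analysis of feedback systems with
structured uncertainties}, IEE Proc. D, 129 (1982), pp.~242--250.

\bibitem{Drm00} Z.~Drma\v{c}, \emph{New accurate algorithms for singular
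value decomposition of matrix triplets}, SIAM J. Matrix Anal. Appl., 21
(2000), pp.~1026--1050.

\bibitem{EM00} A.~Edelman and Y.~Ma, \emph{Staircase failures explained by
orthogonal versal forms}, SIAM J. Matrix Anal. Appl., 21 (2000),
pp.~1004--1025.

\bibitem{GG11} N.~Gillis and F.~Glineur, \emph{Low-rank matrix
approximation with weights or missing data is NP-hard}, SIAM J. Matrix
Anal. Appl., 32 (2011), pp.~1149--1165.

\bibitem{GHS87} G.~H.~Golub, A.~Hoffman, and G.~W.~Stewart, \emph{A
generalization of the Eckart--Young--Mirsky matrix approximation theorem},
Linear Algebra Appl., 88/89 (1987), pp.~317--327.

\bibitem{Kar72} R.~M.~Karp, \emph{Reducibility among combinatorial
problems}, in Complexity of Computer Computations, Plenum, New York, 1972,
pp.~85--103.

\bibitem{KST20} K.~Kubjas, L.~Sodomaco, and E.~Tsigaridas, \emph{Exact
solutions in low-rank approximation with zeros}, arXiv:2010.15636, 2020.

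\bibitem{LS08} C.-K.~Li and N.-S.~Sze, \emph{Canonical forms, higher rank
numerical ranges, totally isotropic subspaces, and matrix equations}, Proc.
Amer. Math. Soc., 136 (2008), pp.~3013--3023.

\bibitem{Mal99} A.~N.~Malyshev, \emph{A formula for the 2-norm distance
from a matrix to the set of matrices with multiple eigenvalues}, Numer.
Math., 83 (1999), pp.~443--454.

\bibitem{NP26} V.~Noferini and F.~Poloni, \emph{Matrix nearness problems
revisited}, arXiv:2610.40313, 2026.

\bibitem{Pee96} R.~Peeters, \emph{Orthogonal representations over finite
fields and the chromatic number of graphs}, Combinatorica, 16 (1996),
pp.~417--431.

\bibitem{Rei13} M.~Reineke, \emph{Every projective variety is a quiver
Grassmannian}, Algebr. Represent. Theory, 16 (2013), pp.~1313--1314.

\bibitem{Yua90} Y.~Yuan, \emph{On a subproblem of trust region algorithms
for constrained optimization}, Math. Programming, 47 (1990), pp.~53--63.

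\bibitem{Zha91} H.~Zha, \emph{The restricted singular value decomposition
of matrix triplets}, SIAM J. Matrix Anal. Appl., 12 (1991), pp.~172--194.

\bibitem{Zha92} H.~Zha, \emph{A numerical algorithm for computing the
restricted singular value decomposition of matrix triplets}, Linear Algebra
Appl., 168 (1992), pp.~1--25.

\bibitem{Zwa20} I.~N.~Zwaan, \emph{Towards a more robust algorithm for
computing the restricted singular value decomposition}, arXiv:2002.04828,
2020.

\end{thebibliography}

\end{document}
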